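# A SHORT PROOF FOR SOLEYMANI'S SEVENTH-ORDER DERIVATIVE-FREE FAMILIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error equations of multi-point iterations are usually found by composing long Taylor series. Soleymani obtained in this way the seventh-order error equation of a two-parameter derivative-free family. We prove his theorem by hand, including the exact error constant, for a simple zero of a $C^4$ function and a sufficiently close initial guess. The main observation is that, apart from its two free terms, the weight function is a truncated geometric expansion of a quotient of two divided differences. As a result, only the leading term of each intermediate error is needed. His three companion schemes follow by substitution.

**Keywords:** derivative-free methods, divided differences, error equation, order of convergence.

**Mathematics Subject Classification:** 65H05.

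## 1. INTRODUCTION

When $f'$ is costly or unavailable, the equation $f(x)=0$ is often solved by multi-point iterations that use only values of $f$. Such iterations are easy to run, but their convergence proofs can be hard to check. Each step substitutes one series into another, and the order appears only after many terms have cancelled.

Throughout, $f$ is a real function of class $C^4$ on an open interval $D$, and $\alpha\in D$ is a simple zero. We write $c_j=f^{(j)}(\alpha)/j!$ and $e_n=x_n-\alpha$. An *error equation* is a relation $e_{n+1}=Ce_n^p+O(e_n^{p+1})$. It gives order at least $p$, and order exactly $p$ when $C\ne0$. As usual, a method is said to have order $p$ if it satisfies such an equation and $C$ is nonzero for some $f$.

The main theorem of Soleymani [6, Theorem 3.1] gives the order, seven, and the error equation of a family that uses four function values per cycle. Our aim is a proof of this theorem in which every calculation can be displayed. It needs only the recursion and the mean value theorem for divided differences, together with the geometric series.

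Section 2 describes the earlier work and the ideas taken from it. Section 3 contains the proof and its extension to the companion schemes of [6]. Section 4 checks the constant on a test equation, and Section 5 concludes.

## 2. LITERATURE REVIEW

Steffensen's second-order method [7] is the secant step through $x_n$ and $w_n=x_n+f(x_n)$:
$$
y_n=x_n-\frac{f(x_n)}{f[x_n,w_n]}. \tag{2.1}
$$
The exact formula for the error of a secant step, which we rederive in (3.6), is classical; see [8].

Ren, Wu and Bi [4] reached order four with a class of second steps, the simplest of which is
$$
z_n=y_n-\frac{f(y_n)}{f[x_n,y_n]+f[y_n,w_n]-f[x_n,w_n]}. \tag{2.2}
$$
The denominator is the derivative at $y_n$ of the quadratic interpolant of $f$ at $x_n,w_n,y_n$. Zheng, Li and Huang [9] built a general family, and found its error equations, from Newton interpolation. Our treatment of (2.2) is the standard interpolation-remainder argument for such steps.

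In a third step added to Ostrowski's method, Sharma and Sharma [5] used the approximation
$$
f'(z_n)\approx\frac{f[x_n,z_n]\,f[y_n,z_n]}{f[x_n,y_n]}, \tag{2.3}
$$
which comes from rational interpolation. This is the source of the quotient $f[x_n,y_n]/f[y_n,z_n]$ in our proof. The identity (3.11), with which we measure the error of (2.3), is a form of the classical relation between cross-ratios and the Schwarzian derivative.

Soleymani [6] followed (2.1) and (2.2) by a weighted third step. His proof expands $f$ through degree seven and carries the series through the iteration by symbolic computation. The first terms of the intermediate series are printed, but the cancellations that produce the error equation are not. Ahmad and García-Senz [1] recall his four schemes and analyse related classes, again by Taylor expansion and with the help of Maple. We know of no other proof of his theorem.

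What we add is the rewriting (3.5) of the weight and its comparison with the exact product in (3.9). No convergence result from the works above is assumed.

## 3. ANALYSIS OF THE DERIVATIVE-FREE FAMILIES

Fix $\gamma,\delta\in\mathbb R$. The main family of [6] consists of $w_n=x_n+f(x_n)$, the steps (2.1) and (2.2), and
$$
\begin{aligned}
x_{n+1}&=z_n-\frac{f(z_n)}{f[x_n,z_n]}\,W_n,\\
W_n&=1+\frac{f(y_n)}{f(w_n)}+\frac{f(z_n)}{f(y_n)}
+\frac{2+f[x_n,w_n]}{(1+f[x_n,w_n])^2}\left(\frac{f(y_n)}{f(x_n)}\right)^2
+\gamma\frac{f(z_n)}{f(x_n)}+\delta\frac{f(z_n)}{f(w_n)}.
\end{aligned}\tag{3.1}
$$
If $x_n$, $w_n$ or $y_n$ equals $\alpha$, the root has been found and the process stops.

We use the basic properties of divided differences, with repeated nodes allowed [2]. They are symmetric in their nodes and satisfy
$$
f[s,\dots]-f[t,\dots]=(s-t)\,f[s,t,\dots], \tag{3.2}
$$
where the dots stand for the same nodes in each term. Moreover, $f[t_0,\dots,t_j]=f^{(j)}(\xi)/j!$ for some $\xi$ in the smallest interval containing the nodes. Since $f\in C^4$, it follows that
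$$
f[t_0,\dots,t_j]=c_j+O\big(\max_i|t_i-\alpha|\big),\qquad j=1,2,3. \tag{3.3}
$$

**Theorem 3.1** (Soleymani). *Let $\alpha$ be a simple zero of $f\in C^4(D)$, let $\gamma,\delta\in\mathbb R$, and put*
$$
\lambda=1+c_1,\qquad a=\frac{c_2}{c_1},\qquad k=\frac{c_2^2-c_1c_3}{c_1^2}.
$$
*If $x_0$ is sufficiently close to $\alpha$, then*

(i) *the iteration (3.1) is well defined, and it either stops at $\alpha$ or converges to $\alpha$ with order at least seven;*

(ii) *its error equation is*
$$
e_{n+1}=\lambda^2a^2k\,\big[(1+\lambda)^2a^2+\lambda k(2-\delta-\gamma\lambda)\big]\,e_n^7+O(e_n^8). \tag{3.4}
$$

*For every $\gamma,\delta$ the coefficient is nonzero for some $f$, so every method of the family has order seven.*

*Proof.* Translate so that $\alpha=0$, and write $e,x,w,y,z,W$ for $e_n,x_n,w_n,y_n,z_n,W_n$. Let $e$ be small and $x,w,y\neq0$. The $O$-constants depend only on $f,\gamma,\delta$. Let $d=f[x,w]$, let $N$ be the denominator in (2.2), and put
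$$
A=\frac{f(y)}{f(w)},\qquad \Gamma=\frac{f(y)}{f(x)},\qquad B=\frac{f(z)}{f(y)},\qquad S=A+\Gamma .
$$
From $w-x=f(x)$ we get $f(w)=(1+d)f(x)$, so $\Gamma=(1+d)A$. The fourth term of $W$ is therefore $(2+d)A^2=AS$, and
$$
W=1+A+AS+B(1+\gamma\Gamma+\delta A). \tag{3.5}
$$
From here through (3.12), all we use about $x$ and $w$ is that they are distinct, nonzero and $O(e)$.

*The first two steps.* By (3.3), $d$ and $N$ equal $c_1+O(e)$. Using $f(t)=t\,f[t,0]$ and (3.2), we find
$$
y=x\,\frac{d-f[x,0]}{d}=xw\,\frac{f[x,w,0]}{d}=xw\,(a+O(e)). \tag{3.6}
$$
Again by (3.2),
$$
N-f[y,0]=x\,f[x,y,0]+(y-x)f[x,w,y]=y\,f[x,w,y]-xw\,f[x,w,y,0].
$$
The right side is $xw(ac_2-c_3+O(e))$, so
$$
z=y\,\frac{N-f[y,0]}{N}=xwy\,(k+O(e)). \tag{3.7}
$$
In particular $|z|<|y|<\min(|x|,|w|)$, so the four nodes are distinct. Together with (3.3) and $f(t)=t(c_1+O(e))$ at these nodes, this shows that no denominator vanishes. It also gives
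$$
A=ax+O(e^2),\qquad \Gamma=aw+O(e^2),\qquad B=kxw+O(e^3). \tag{3.8}
$$

*The weight.* The definitions of $y$ and $z$ give $x-y=f(x)/d$, $w-y=f(w)/d$ and $y-z=f(y)/N$. Hence
$$
f[x,y]=d(1-\Gamma),\qquad f[y,w]=d(1-A),\qquad N=d(1-S),\qquad f[y,z]=N(1-B).
$$
Since $A,S=O(e)$ and $B=O(e^2)$, the geometric series yields
$$
Q:=\frac{f[x,y]}{f[y,z]}=\Big(1+\frac{A}{1-S}\Big)\frac1{1-B}
=1+A+AS+B+AS^2+AB+O(e^4). \tag{3.9}
$$
The first four terms also occur in (3.5), so
$$
Q-W=AS^2+B\big((1-\delta)A-\gamma\Gamma\big)+O(e^4). \tag{3.10}
$$

*The third step.* Put $R=f[x,z]/f[z,0]=1+O(e)$. Then (3.1) reads $e_{n+1}=z(R-W)/R$, and it remains to compare $R$ with $Q$. Apply (3.2), first to replace the node $y$ by $z$ and then to replace the node $x$ by $0$:
$$
\begin{aligned}
f[x,z]f[y,0]-f[z,0]f[x,y]
&=(y-z)\big(f[x,z]f[y,z,0]-f[z,0]f[x,y,z]\big)\\
&=x(y-z)\big(f[x,z,0]f[y,z,0]-f[z,0]f[x,y,z,0]\big).
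\end{aligned}\tag{3.11}
$$
The last factor is $c_2^2-c_1c_3+O(e)$. Divide by $f[y,0]f[z,0]=c_1^2+O(e)$, and note that $f[y,z]-f[y,0]=z\,f[y,z,0]=O(e^4)$. This gives
$$
R-Q=kxy+O(e^4).
$$
Add (3.10) and insert (3.6) and (3.8):
$$
R-W=ax\big[a^2(x+w)^2+kw\big((2-\delta)x-\gamma w\big)\big]+O(e^4).
$$
Since $z/R=akx^2w^2+O(e^5)$, we conclude that
$$
\begin{aligned}
e_{n+1}&=E(x,w)+O(e^8),\\
E(x,w)&:=a^2k\,x^3w^2\big[a^2(x+w)^2+kw\big((2-\delta)x-\gamma w\big)\big].
\end{aligned}\tag{3.12}
$$

Substituting $x=e$ and $w=\lambda e+O(e^2)$ proves (3.4). Hence $|e_{n+1}|\le M|e_n|^7\le|e_n|/2$ for some constant $M$ and all small $e_n$, and (i) follows by induction. Finally, for $f(t)=t+t^2+(1-k)t^3$ the coefficient in (3.4) is $4k[9+2k(2-\delta-2\gamma)]$, which is nonzero for small $k\ne0$. $\square$

The coefficient is printed in [6, (3.2)] as $\lambda^2c_2^2(c_2^2-c_1c_3)(\lambda c_1c_3m-c_2^2m')/c_1^6$, where
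$$
m=-2+\gamma+c_1\gamma+\delta,\qquad m'=-6+\gamma+\delta+c_1\big(-6+c_1(-1+\gamma)+2\gamma+\delta\big).
$$
Since $m=\gamma\lambda+\delta-2$ and $m'=\lambda m-(1+\lambda)^2$, this is the coefficient in (3.4).

The proof also explains the weight. Its fixed part $1+A+AS+B$ is the expansion (3.9) through second order, which is the accuracy needed to pass from order four to order seven. If one adds the term $AS^2$ to $W$ and takes $\gamma=0$, $\delta=2$, the same calculation gives $R-W=O(e^4)$, and so order at least eight. Derivative-free methods of that order and cost go back to Kung and Traub [3].

We turn to the companion schemes. Fix a real $\sigma\neq0$, put $w_n=x_n+\sigma f(x_n)$, and define $y_n,z_n$ by (2.1) and (2.2). Choose one of the two orderings $(u_n,v_n)=(x_n,w_n)$ or $(w_n,x_n)$, and let
$$
x_{n+1}=z_n-\frac{f(z_n)}{f[u_n,z_n]}\big[1+A+A(A+\Gamma)+B(1+\gamma\Gamma+\delta A)\big], \tag{3.13}
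$$
where now $A=f(y_n)/f(v_n)$, $\Gamma=f(y_n)/f(u_n)$ and $B=f(z_n)/f(y_n)$.

With $d=f[x_n,w_n]$ we have $f(w_n)=(1+\sigma d)f(x_n)$. Using this to express $A(A+\Gamma)$ through $\Gamma$ identifies all four schemes of [6] as cases of (3.13), as shown in Table 1.

**Table 1.** The schemes of [6] as cases of (3.13)

| Equation number in [6] | $\sigma$ | $u_n$ | $A(A+\Gamma)/\Gamma^2$ | $(\gamma,\delta)$ in the notation of [6] |
|---|---|---|---|---|
| (3.1) | $1$ | $x_n$ | $(2+d)/(1+d)^2$ | $(\gamma,\delta)$ |
| (3.12) | $1$ | $w_n$ | $(1+d)(2+d)$ | $(\varphi,\omega)$ |
| (3.15) | $-1$ | $x_n$ | $(2-d)/(1-d)^2$ | $(\rho,\tau)$ |
| (3.17) | $-1$ | $w_n$ | $(1-d)(2-d)$ | $(0,0)$ |

The next statement therefore covers Theorems 3.2–3.4 of [6].

**Theorem 3.2.** *Let $\alpha$ be a simple zero of $f\in C^4(D)$, let $\sigma\ne0$ and $\gamma,\delta$ be real, and put $\mu=1+\sigma c_1$. If $x_0$ is sufficiently close to $\alpha$, then (3.13) is well defined, and it either stops at $\alpha$ or converges to $\alpha$ with order at least seven. With $E$ as in (3.12),*
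$$
e_{n+1}=\begin{cases}E(1,\mu)\,e_n^7+O(e_n^8)&\text{if }u_n=x_n,\\ E(\mu,1)\,e_n^7+O(e_n^8)&\text{if }u_n=w_n.\end{cases}
$$

*Proof.* The secant point $y_n$ is symmetric in $x_n$ and $w_n$, and hence so is $z_n$. The weight in (3.13) has the form (3.5). Thus the derivation of (3.12) applies with $u_n-\alpha$ and $v_n-\alpha$ in place of $x$ and $w$. Substitute $x_n-\alpha=e_n$ and $w_n-\alpha=\mu e_n+O(e_n^2)$. Convergence follows as before. $\square$

## 4. A TEST EQUATION

As a check on the constant, we expand one cycle of (3.1) directly for $f(t)=t+t^2$, $\alpha=0$ and $x=e$. Here
$$
w=2e+e^2,\qquad y=\frac{2e^2+e^3}{1+3e+e^2},\qquad z=\frac{y^2}{1+2y}=4e^4+O(e^5).
$$
Up to $O(e^4)$, the six terms of $W$ in (3.1) are
$$
1,\qquad e-5e^2+19e^3,\qquad 2e^2-5e^3,\qquad 3e^2-27e^3,\qquad 4\gamma e^3,\qquad 2\delta e^3 .
$$
Their sum is $1+e-(13-4\gamma-2\delta)e^3$. Therefore
$$
e_{n+1}=z\Big(1-\frac{(1+z)W}{1+e+z}\Big)=(52-16\gamma-8\delta)e^7+O(e^8),
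$$
in agreement with (3.4) for $\lambda=2$ and $a=k=1$.

## 5. CONCLUDING REMARKS

The error after one cycle of (3.1) is the fourth-order error of $z_n$ multiplied by $(R-W)/R$. Both $R$ and $W$ differ from $f[x_n,y_n]/f[y_n,z_n]$ by terms of third order, and the leading parts of these differences are explicit products. This gives the order and the constant together, and no Taylor coefficient beyond $c_3$ ever appears. The argument needs only a simple zero of a $C^4$ function and a close initial guess. It never divides by $\lambda$, $a$ or $k$, so the cases in which the constant vanishes need no separate treatment.
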